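\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\Id}{\mathrm{Id}}

\title{A short proof that smooth functions\\
are compositions of near-identity functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bartlett, Evans and Long proved that, on a ball, a smooth
orientation-preserving bi-Lipschitz map $h$ equals a composition
$h_m\circ\cdots\circ h_1$ in which each $h_i-\Id$ has Lipschitz constant
$O(\log m/m)$. We give a short, self-contained proof of this theorem, in
which the only analytic estimate is one application of the mean value
inequality. Under the same hypotheses, the proof gives the better bound
$O(1/m)$, with an explicit constant. This rate is optimal unless $h$ is a
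translation on the ball.
\end{abstract}

\section{Introduction}

Each layer of a residual network \citep{He16} adds a learned correction to
its input. When there are many layers, one can hope to keep every correction
small, and this raises the question of which maps can be computed under
such a restriction.

\citet{HM17} answered the question for linear layers: a matrix with positive
determinant is a product of $m$ matrices, each within $O(1/m)$ of the
identity. \citet[Theorem~1]{BEL18} took up the nonlinear case. They showed
that an orientation-preserving map $h$ with a Lipschitz Jacobian and a
Lipschitz inverse can be written, on a ball, as a composition of $m$ layers
$h_i$ for which $h_i-\Id$ is $O(\log m/m)$-Lipschitz. After normalizing $h$,
they form the rescaled maps $g_t(x)=h(tx)/t$ and take layers of the form
$g_t\circ g_s^{-1}$. Most of their proof is the estimate for these layers.
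It uses Taylor expansions, with one argument for the first layer and, for
the other layers, separate arguments for nearby and for distant pairs of
points. The resulting bound involves $(t-s)/t$, so they space the scales
geometrically, and this produces the logarithm.

In this paper, we keep their rescaled maps and replace all of that analysis
by two identities,
\[
  g_t\circ g_s^{-1}-\Id=(g_t-g_s)\circ g_s^{-1}
  \qquad\text{and}\qquad
  Dg_t(x)=Dh(tx).
\]
The first moves the problem from the image of the ball under $g_s$, which
need not be convex, back to the ball, where the mean value inequality
applies. The second shows that the factor $1/t$ disappears on
differentiating, so that $g_t-g_s$ is $O(|t-s|)$-Lipschitz on the ball, all
the way down to $s=0$. Equally spaced scales therefore work. The proof needs
no Taylor remainders, no case analysis, no tuning of the scales and no
normalization of $h$, and the bound improves to $O(1/m)$.
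Section~\ref{s:lower} checks that this is the right order.

The ingredients of the construction have a long history. The path $h(tx)/t$
is the classical isotopy between a diffeomorphism and its derivative
\citep[see][Section~6]{Mil65}. Cutting a path of maps into short steps is
a standard way to obtain near-identity factors; it is used, for instance,
by \citet{Tes20} for invertible networks. \citet{FM12} use it to factor
$C^1$ diffeomorphisms of the sphere into maps of small distortion. They work
with a different path, control the steps through the modulus of continuity
of the derivative, and do not state a rate. For bi-Lipschitz maps with no
smoothness, \citet{DRS24} obtain a factorization outside a set of small
measure. Our treatment of the linear part follows \citet{HM17} in taking
roots of matrix factors, and we prove what we need. Our contribution is the
direct estimate for the nonlinear layers, and the rate that comes with it.

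\section{Notation and Definitions}

Fix an arbitrary norm $\|\cdot\|$ on $\R^d$. For a matrix, $\|\cdot\|$ is
the corresponding operator norm, $\|\cdot\|_2$ is the spectral norm, and
$\sigma_{\min}$ and $\sigma_{\max}$ are the extreme singular values. Let
$\kappa$ be the least constant such that $\|A\|\le\kappa\|A\|_2$ for all
$d\times d$ matrices $A$. It depends only on the norm, and $\kappa=1$ for
the Euclidean norm. We write $\Id$ for the identity map, $Df$ for the
Jacobian of $f$, and
\[
  \|f\|_{L(S)}=\sup\left\{\frac{\|f(x)-f(y)\|}{\|x-y\|}:
     x,y\in S,\ x\ne y\right\}
\]
for the Lipschitz constant of $f$ on a set $S$. The \emph{mean value
inequality} states that if $f$ is differentiable and $\|Df(x)\|\le c$ at
every point $x$ of a convex set $S$, then $\|f\|_{L(S)}\le c$.

Fix $R>0$ and let $\calX=\{x\in\R^d:\|x\|\le R\}$. Given layers
$h_1,\ldots,h_m$, the inputs seen by the $i$th layer form the set
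$\calX_i=h_{i-1}\circ\cdots\circ h_1(\calX)$, with $\calX_1=\calX$.

\section{Representation}

\begin{theorem}\label{t:main}
Let $h$ be a differentiable bijection of $\R^d$. Assume that there are
$\alpha,M>0$ and $x_0\in\calX$ such that
\begin{itemize}
\item[(a)] $\|Dh(y)-Dh(x)\|\le\alpha\|y-x\|$ for all $x,y\in\calX$;
\item[(b)] $\|h^{-1}\|_{L(\R^d)}\le M$;
\item[(c)] $\det Dh(x_0)>0$.
\end{itemize}
Then, for every $m\ge1$, we can write $h=h_m\circ\cdots\circ h_1$, where the
$h_i$ are bijections of $\R^d$ with $\|h_i-\Id\|_{L(\calX_i)}=O(1/m)$.
Explicitly, for $m\ge3$,
\begin{equation}\label{e:main}
  \|h_i-\Id\|_{L(\calX_i)}\le
  \max\left\{\frac{2\alpha RM}{n},\ \frac{\kappa\pi}{n},\
     \kappa\bigl(e^{\gamma/n}-1\bigr)\right\},
\end{equation}
where $n=\lfloor m/3\rfloor$ and
$\gamma=\max\{|\ln\sigma_{\max}(Dh(x_0))|,\,|\ln\sigma_{\min}(Dh(x_0))|\}$.
\end{theorem}

These are the hypotheses of Theorem~1 of \citet{BEL18}. They write (a) with
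a test vector $u\in\calX$, which is equivalent by homogeneity. Their
conclusion has $O(\log m/m)$ in place of $O(1/m)$, and asserts the
factorization on $\calX$.

Once $n\ge\gamma$, we have $e^{\gamma/n}-1\le2\gamma/n$, so the bound
\eqref{e:main} is at most
\[
  \frac{\max\{2\alpha RM,\ \kappa\pi,\ 2\kappa\gamma\}}{n}.
\]
Thus the constant is polynomial in $\alpha$, $R$, $M$ and the logarithms of
the extreme singular values, and for the Euclidean norm it does not depend
on the dimension. (A remark of \citet{BEL18} lists $1/\alpha$ among these
parameters. We read this as $\alpha$, since the constant in their proof
increases with $\alpha$.) Notice also that each layer below is a composition
of affine maps with at most one copy each of $h$ and $h^{-1}$, so it is as
smooth as they are.

The layers first build the tangent map of $h$ at $x_0$,
\[
  g_0(x)=h(x_0)+Dh(x_0)(x-x_0),
\]
and then deform it into $h$. The deformation is the heart of the matter.

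\begin{theorem}\label{t:deform}
Let $h$ be a differentiable bijection of $\R^d$ satisfying (a) and (b), and
let $x_0\in\calX$. For every $n\ge1$, there are bijections $f_1,\ldots,f_n$
of $\R^d$ such that $h=f_n\circ\cdots\circ f_1\circ g_0$ and each $f_i-\Id$
has Lipschitz constant at most $\alpha M(R+\|x_0\|)/n$ on
$f_{i-1}\circ\cdots\circ f_1\circ g_0(\calX)$.
\end{theorem}

If $x_0=0$, $h(0)=0$ and $Dh(0)=I$, then $g_0=\Id$, and we get $m$ layers
with the bound $\alpha RM/m$. This sharpens Theorem~2 of \citet{BEL18},
where the bound is $B\ln(2m)/(m-1)$ for a constant $B\ge\alpha M(R+M)$.

For the tangent map, we use a variant of Theorem~2.1 of \citet{HM17}. Its
proof is a few lines of linear algebra, given in Appendix~\ref{a:roots}.

\begin{lemma}\label{l:roots}
Let $J$ be a real $d\times d$ matrix with $\det J>0$ and with all singular
values in $[e^{-\gamma},e^{\gamma}]$. For every $n\ge1$, there are
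invertible real matrices $U$ and $P$ with
\[
  J=U^nP^n,\qquad \|U-I\|_2\le\pi/n,\qquad \|P-I\|_2\le e^{\gamma/n}-1 .
\]
\end{lemma}

To deduce Theorem~\ref{t:main} for $m\ge3$, write $g_0(x)=Jx+b$ with
$J=Dh(x_0)$. Take $n$ layers equal to $P$ and then $n$ layers equal to $U$,
and add the constant $b$ to the last of these, which does not affect
Lipschitz constants. These $2n$ layers compute $g_0$. Follow them with
$f_1,\ldots,f_n$ and with $m-3n$ copies of $\Id$. The composition is $h$,
and \eqref{e:main} holds because $\|x_0\|\le R$. For $m\le2$, take $h_1=h$
and, if $m=2$, $h_2=\Id$. Here $h-\Id$ is Lipschitz on $\calX$, since (a)
makes $Dh$ bounded there.

\begin{proof}[Proof of Theorem~\ref{t:deform}]
For $0<t\le1$, define
\[
  g_t(x)=h(x_0)+\frac{h(x_0+t(x-x_0))-h(x_0)}{t}.
\]
Then $g_1=h$, and $g_t\to g_0$ pointwise as $t\to0$. For $t>0$, the map
$g_t$ is a bijection of $\R^d$, and (b) gives
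\begin{equation}\label{e:inverse}
  \|x-y\|\le M\|g_t(x)-g_t(y)\|\qquad\text{for all }x,y\in\R^d,
\end{equation}
because the two factors of $t$ cancel. Letting $t\to0$ gives
\eqref{e:inverse} for the affine map $g_0$, which is therefore a bijection
too.

For all $t\in[0,1]$, we have $Dg_t(x)=Dh(x_0+t(x-x_0))$. If $x\in\calX$,
the point $x_0+t(x-x_0)$ lies in $\calX$ by convexity, so (a) gives, for
$s,t\in[0,1]$,
\[
  \|Dg_t(x)-Dg_s(x)\|\le\alpha|t-s|\,\|x-x_0\|\le\alpha(R+\|x_0\|)|t-s| .
\]
By the mean value inequality,
$\|g_t-g_s\|_{L(\calX)}\le\alpha(R+\|x_0\|)|t-s|$. By \eqref{e:inverse},
$g_s^{-1}$ is $M$-Lipschitz. Hence
\begin{equation}\label{e:key}
  g_t\circ g_s^{-1}-\Id=(g_t-g_s)\circ g_s^{-1}
\end{equation}
has Lipschitz constant at most $\alpha M(R+\|x_0\|)|t-s|$ on $g_s(\calX)$.
Now set $f_i=g_{i/n}\circ g_{(i-1)/n}^{-1}$. The compositions telescope to
$f_i\circ\cdots\circ f_1\circ g_0=g_{i/n}$, and the theorem follows.
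\end{proof}

\section{A matching lower bound}\label{s:lower}

The following elementary bound shows that the rate in Theorem~\ref{t:main}
cannot be improved for any $h$ that is not a translation on $\calX$.

\begin{theorem}\label{t:lower}
If $h=h_m\circ\cdots\circ h_1$ on $\calX$ and
$\|h_i-\Id\|_{L(\calX_i)}\le\epsilon$ for all $i$, then
\[
  \epsilon\ge\frac{\ln\bigl(1+\|h-\Id\|_{L(\calX)}\bigr)}{m}.
\]
\end{theorem}

\begin{proof}
Let $H_0=\Id$, $H_i=h_i\circ H_{i-1}$ and $\delta_i=\|H_i-\Id\|_{L(\calX)}$.
Since $H_i-\Id=(h_i-\Id)\circ H_{i-1}+(H_{i-1}-\Id)$, we have
$\delta_i\le\epsilon(1+\delta_{i-1})+\delta_{i-1}$, that is,
$1+\delta_i\le(1+\epsilon)(1+\delta_{i-1})$. As $\delta_0=0$, this gives
$1+\delta_m\le(1+\epsilon)^m\le e^{m\epsilon}$.
\end{proof}

\section{Discussion}

Theorems~\ref{t:main} and~\ref{t:lower} show that, for a smooth target other
than a translation, the depth needed to make every residual
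$\epsilon$-Lipschitz is of order exactly $1/\epsilon$ as $\epsilon\to0$.
This is the same order as in the linear case.

The proof also shows that (a) can be weakened, at the price of a less
explicit constant. Suppose only that $Dh$ is continuous on $\calX$, with
modulus of continuity $\omega$. The proof of Theorem~\ref{t:deform} then
gives the bound $M\omega(2R/n)$, which is at most $1/2$ for some fixed
$n=N$. Let $\Id+\phi$ be one of these $N$ layers, and let $S$ be its set of
inputs. The maps $p_t=\Id+t\phi$, for $t\in[0,1]$, are injective on $S$ with
$2$-Lipschitz inverses, and $\|p_t-p_s\|_{L(S)}\le|t-s|/2$. By the identity
\eqref{e:key} with $p$ in place of $g$, the maps
$p_{j/k}\circ p_{(j-1)/k}^{-1}$, for $j=1,\ldots,k$, split the layer into
$k$ layers whose residuals are $(1/k)$-Lipschitz on their inputs. Extend
them arbitrarily to $\R^d$. Since $N$ does not depend on $k$, we can use
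these $Nk$ layers in place of the $f_i$. Thus every continuously
differentiable bijection satisfying (b) and (c) has a representation on
$\calX$ with the rate $O(1/m)$.

\appendix
\section{Proof of Lemma~\ref{l:roots}}\label{a:roots}

Let $P=(J^\top J)^{1/(2n)}$, defined by the spectral theorem. This matrix is
symmetric, with eigenvalues in $[e^{-\gamma/n},e^{\gamma/n}]$, so
$\|P-I\|_2\le e^{\gamma/n}-1$.

The matrix $Q=JP^{-n}$ satisfies $Q^\top Q=I$ and $\det Q>0$. Every real
orthogonal matrix is block diagonal in some orthonormal basis, with blocks
that are planar rotations or the scalars $\pm1$
\citep[see][Section~2.5]{HJ13}. Since $\det Q>0$, the blocks $-1$ of $Q$ are
even in number, and we pair them into rotations by $\pi$. Take every angle
$\theta$ in $[-\pi,\pi]$, and obtain $U$ from $Q$ by replacing each $\theta$
with $\theta/n$. Then $U^n=Q$, so $J=U^nP^n$. A rotation by $\theta/n$ moves
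a unit vector in its plane a distance of at most $|\theta|/n$, so
$\|U-I\|_2\le\pi/n$. \qed

\end{document}
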